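# WHICH CLUSTERS SURVIVE LONG CONTEXTS? A SHARP STABILITY LAW FOR CAUSAL ATTENTION–MLP DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clusters in causal Transformer dynamics are usually certified through the eigenvalues of a triangular Jacobian. This gives an attracting neighborhood for each context length $L$, but says nothing about its size as $L$ grows. We determine this size for equilibria with any number of clusters, in a class of blocks that includes multi-head attention, rotary positions and gated MLPs. The answer is governed by one number $\chi$, computed from the limiting token distribution. If $\chi<1$, one stability radius works for all lengths. If $\chi>1$, the radius is $L^{1-\chi+o(1)}$, although the Jacobians have a spectral gap independent of $L$. In that case almost every small perturbation displaces a positive fraction of a long enough prefix, at depth of order $\log L$. Length-uniform stability rules out unstable modes of the unmasked mean-field flow, and for gradient models $\chi<1$ is equivalent to strict unmasked stability. Finally, we construct open sets of GELU blocks for which context length selects the cluster: from almost every small perturbation of a synchronized sink, the early tokens return to it and the late tokens gather at a different one.

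## 1 INTRODUCTION

Viewing depth as time turns a Transformer into a system of interacting particles on a sphere, and these particles tend to form clusters (Geshkovski et al., 2023; 2025). Under a causal mask the system is triangular (Karagodin et al., 2024). Its Jacobian spectrum is then the union of the spectra of one-token blocks, so stability can be checked one token at a time.

Anonymous (2026) uses this method to show that an MLP creates synchronized sinks away from the eigendirections of the value matrix. The diagonal blocks there have the form $A+B/\ell$. If $A+\alpha B$ is Hurwitz (has its spectrum in the open left half-plane) for all $\alpha\in[0,1]$, then the state is a sink at every length $L$, with a common spectral gap. The attracting neighborhoods, however, are allowed to depend on $L$. The method therefore leaves open whether a certified cluster attracts any neighborhood of fixed size in a long context.

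**Our main contributions.** We answer this question for synchronized and multi-cluster states alike.

- **A sharp law for the stability radius.** Consider any equilibrium with a uniform spectral gap and a limiting token distribution. Its stability radius is $L^{-(\chi-1)_++o(1)}$, and it is bounded below if $\chi<1$. If $\chi>1$, almost every direction of perturbation attains the worst-case exponent. These statements concern the nonlinear flow (Theorem 3.1).
- **The unmasked flow constrains causal clusters.** An unstable mode of the unmasked mean-field flow forces $\chi>1$. For gradient models, $\chi<1$ is equivalent to strict unmasked stability (Theorem 3.2).
- **A disc replaces the interval.** For a synchronized state, $\chi<1$ exactly when $A+\alpha B$ is Hurwitz on the complex disc with diameter $[0,1]$. The constructions of Anonymous (2026) pass this test, so their basins do not shrink (Corollary 4.1).
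- **Context length can select the cluster.** Other MLPs pass the interval test and have basins that shrink like an arbitrarily large power of $L$. Beyond a critical position the tokens settle at a second cluster (Theorem 4.2).

**Organization.** Section 2 introduces the model and the index $\chi$. Sections 3 and 4 state the results, Section 5 explains the proofs, and Section 6 computes examples. Related work and complete proofs are in the appendix.

## 2 Background: Causal Sinks and Their Long-Context Index

Write $\mathsf P_xz=z-\langle x,z\rangle x$. The model of Anonymous (2026) is

$$\dot x_\ell=\mathsf P_{x_\ell}W_2\,\sigma\Big(W_1\mathsf P_{x_\ell}\sum_{j\le\ell}a_{\ell j}Vx_j\Big),\qquad a_{\ell j}=\frac{e^{\beta\langle Qx_\ell,Kx_j\rangle}}{\sum_{i\le\ell}e^{\beta\langle Qx_\ell,Kx_i\rangle}},\tag{1}$$

with $x_\ell\in\mathbb S^{d-1}$, real $d\times d$ matrices, and $\sigma=\mathrm{GELU}$. A point is *non-spectral* if it is not an eigenvector of $V$.

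**General blocks.** Let $\Theta=\mathbb S^{d-1}\times\mathbb T$, where $\mathbb T$ is a torus of any dimension, possibly zero. Token $\ell$ has state $\tau_\ell=(x_\ell,\xi_\ell)$, whose positional phase $\xi_\ell$ is fixed in time. We study

$$\dot x_\ell=F\Big(\tau_\ell,\frac1\ell\sum_{j\le\ell}k(\tau_\ell,\tau_j)\Big),\qquad \ell=1,2,\dots\tag{2}$$

Here $k:\Theta^2\to\mathbb R^n$ is smooth, and $F(\tau,m)\in T_x\mathbb S^{d-1}$ is smooth near $\Theta\times\operatorname{conv}k(\Theta^2)$.

The choice $k=e^{\beta\langle Qx,Kx'\rangle}(1,Vx')$ gives (1). Stacking such kernels gives multi-head attention, and $\xi_\ell=\ell\vartheta$ gives rotary positions. The map $F$ may contain any smooth MLP, gated or not, in series or in parallel with attention.

**Causal sinks.** An infinite equilibrium $X^*=(x_\ell^*)_{\ell\ge1}$ of (2) is a *causal sink with limit law $\mu$* if:

- **(S1)** for some $\kappa>0$ and all $L$, every eigenvalue of the Jacobian $J_L$ of the first $L$ tokens has real part at most $-3\kappa$;
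- **(S2)** $L^{-1}\sum_{\ell\le L}\delta_{\tau_\ell^*}\to\mu$ weakly.

No rate is required in (S2), and $\mu$ need not be atomic.

The *stability radius* $r_L(\eta)$ is the supremum of those $r\in[0,\eta]$ for which

$$\max_{\ell\le L}|x_\ell(0)-x_\ell^*|\le r\quad\Longrightarrow\quad\sup_{t\ge0}\max_{\ell\le L}|x_\ell(t)-x_\ell^*|\le\eta .$$

**The index.** Put $m(\tau)=\int k(\tau,\tau')\,d\mu(\tau')$ and $A(\tau)=\mathsf P_xD_x[F(\tau,m(\tau))]$. On complexified tangent fields $h\in L^2(\mu)$, define

$$(\mathsf Ah)(\tau)=A(\tau)h(\tau),\qquad(\mathsf Bh)(\tau)=D_mF(\tau,m(\tau))\int D_{x'}k(\tau,\tau')h(\tau')\,d\mu(\tau').$$

The operator $\mathsf A$ is the response of a token to its own displacement, and $\mathsf B$ is its response to a displacement of the context. By Appendix B.1, $G(z)=(z-\mathsf A)^{-1}\mathsf B$ is well defined and compact for $\operatorname{Re}z>-2\kappa$. The *long-context index* is

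$$\chi=\sup_{\omega\in\mathbb R}\ \max\operatorname{Re}\operatorname{spec}G(i\omega)\in[0,\infty).\tag{3}$$

It depends on $X^*$ only through $\mu$. If $\mu$ has finitely many atoms, $G$ is a finite matrix.

## 3 Long-Context Analysis: One Index Governs Every Causal Sink

For a bounded sequence $h=(h_\ell)$ with $h_\ell\perp x_\ell^*$, let $x^\varepsilon(t)$ be the solution with

$$x_\ell^\varepsilon(0)=\sqrt{1-\varepsilon^2|h_\ell|^2}\;x_\ell^*+\varepsilon h_\ell .$$

Call a set of such sequences *negligible* if it has probability zero whenever the $h_\ell$ are independent, uniformly bounded, and have densities on their tangent spaces.

**Theorem 3.1 (Sharp stability law).** *Let $X^*$ be a causal sink of (2), and put $\gamma=\chi-1$. There is $\eta_0>0$ such that every prefix that stays within $\eta_0$ of $X^*$ converges to it, and the following hold for $0<\eta\le\eta_0$.*

(i) *If $\chi<1$, then $\inf_Lr_L(\eta)>0$.*

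(ii) *If $\chi\ge1$, then $r_L(\eta)=L^{-\gamma+o(1)}$ as $L\to\infty$.*

(iii) *If $\chi>1$, there is a negligible linear subspace $\mathcal N$ with the following property. For every $h\notin\mathcal N$ and every sufficiently small $\varepsilon>0$, there are $L_\varepsilon=\varepsilon^{-1/\gamma+o(1)}$ and $t_\varepsilon\asymp\log L_\varepsilon$ such that*

$$\frac1{L_\varepsilon}\sum_{\ell\le L_\varepsilon}|x_\ell^\varepsilon(t_\varepsilon)-x_\ell^*|>\eta_0 .$$

By continuity, $F(\tau,m(\tau))=0$ on $\operatorname{supp}\mu$. Hence $\mu$ is stationary for the mean-field flow without a mask, and $\mathsf A+\mathsf B$ is the linearization of that flow with respect to displacements of the particles.

**Theorem 3.2 (Masked and unmasked stability).** *Let $X^*$ be a causal sink.*

(i) *If $\chi<1$, the spectrum of $\mathsf A+\mathsf B$ lies in the open left half-plane. If this spectrum meets the open right half-plane, then $\chi>1$.*

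(ii) *If $\mathsf A$ and $\mathsf B$ are self-adjoint for a common equivalent inner product, then*

$$\chi=\sup_{h\ne0}\frac{\langle h,\mathsf Bh\rangle_+}{\langle h,-\mathsf Ah\rangle}.$$

*In particular, $\chi<1$ if and only if $\mathsf A+\mathsf B$ is negative definite.*

**Remark 3.3 (Energy landscapes).** Part (ii) applies when the unmasked flow is a weighted gradient flow, as in Geshkovski et al. (2025) and Álvarez-López et al. (2026). The mask destroys the gradient structure. Apart from the borderline case, the Hessian of the unmasked energy nevertheless decides which causal sinks are stable uniformly in length.

## 4 Synchronized-State Analysis: Context Length Can Select the Cluster

Let $X^*=(s,s,\dots)$, with no positional phases. Then $\mathsf A,\mathsf B$ are matrices $A,B$ on $T_s\mathbb S^{d-1}$, and the linearization is

$$\dot h_\ell=Ah_\ell+\frac1\ell B\sum_{j\le\ell}h_j .$$

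For (1), $A+\alpha B$ is the family denoted $A(p,\alpha)$ by Anonymous (2026).

**Corollary 4.1 (Disc criterion).** *A synchronized causal sink has $\chi<1$ if and only if $A+\alpha B$ is Hurwitz for all complex $\alpha$ with $|\alpha-\frac12|\le\frac12$.*

*This holds for the sinks in Theorems 4.1 and 4.2 of Anonymous (2026), on a neighborhood of their reference parameters. For fixed $Q,K$, their basins therefore contain a ball whose radius is independent of $L$.*

In general, leaving a small neighborhood does not prevent a later return. The next theorem shows that the departure can be permanent.

**Theorem 4.2 (Long contexts move to a second cluster).** *For all $\gamma_0,\iota>0$ there is $d_0$ with the following property. Let $d\ge d_0$, let $Q,K,V^0$ be $d\times d$ matrices, and let $s$ be a unit vector such that*

$$\langle s,V^0s\rangle\ne0\qquad\text{and}\qquad s,V^0s,\dots,(V^0)^7s\ \text{ are linearly independent}.$$

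*Then there are $W_1^0,W_2^0$ such that, for every $(V,W_1,W_2)$ near $(V^0,W_1^0,W_2^0)$, the flow (1) has synchronized causal sinks at two distinct non-spectral points $s_-,s_+$ within $\iota$ of $s$. They satisfy the following.*

(i) *At both points, all eigenvalues of $A+\alpha B$, $\alpha\in[0,1]$, have real part at most $-\frac12$. The index at $s_+$ is less than $1$. The index at $s_-$ is $1+\gamma$, where $\gamma>0$ and $|\gamma-\gamma_0|<\iota$.*

(ii) *Perturb $(s_-,s_-,\dots)$ in a direction $h\notin\mathcal N$. For all small $\varepsilon$ there are $L_\varepsilon^-$ and $L_\varepsilon^+$, both of size $\varepsilon^{-1/\gamma+o(1)}$, such that*

$$\lim_{t\to\infty}x_\ell^\varepsilon(t)=s_-\quad(\ell\le L_\varepsilon^-),\qquad\limsup_{t\to\infty}|x_\ell^\varepsilon(t)-s_+|\le C\sqrt{L_\varepsilon^+/\ell}\quad(\ell\ge L_\varepsilon^+),$$

*with $C$ independent of $\varepsilon$ and $\ell$.*

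*In particular, the largest maximum-norm ball about $(s_-,\dots,s_-)\in(\mathbb S^{d-1})^L$ contained in its basin has radius $L^{-\gamma+o(1)}$.*

**Remark 4.3 (Scope).** If $V^0$ is symmetric with at least eight distinct eigenvalues, almost every $s$ is admissible. At fixed length, small enough noise always leads back to $s_-$. At fixed small noise, the final token distribution tends to $\delta_{s_+}$ as the length grows.

## 5 Ideas behind the proof

Take a synchronized state with $A=-1$ and $B=i\rho$ on $\mathbb C\simeq\mathbb R^2$. Every Jacobian eigenvalue $-1\pm i\rho/\ell$ has real part $-1$. Perturb only the first token, and let $\widehat S_\ell(z)$ be the Laplace transform of $\sum_{j\le\ell}h_j$. For $\ell\ge2$,

$$\widehat S_\ell=\Big(1-\frac{G(z)}\ell\Big)^{-1}\widehat S_{\ell-1},\qquad G(z)=\frac{i\rho}{z+1}.$$

The prefix mean $\widehat S_\ell/\ell$ therefore behaves like $\ell^{G(z)-1}$. At $z=i$ it has size $\ell^{\rho/2-1}$. For $\rho>2$, each token relaxes, but an oscillation grows as it passes to later positions. The disc in Corollary 4.1 is the spectrum of prefix averaging on bounded sequences (Leibowitz, 1972). The finite sections of that operator show only the points $1/\ell$.

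Three further steps give the theorems.

1. For a general sink we follow the summed context as a function of the query state. Its propagator from position $N$ to $2N$ converges in operator norm, using only the weak convergence in (S2).
2. The growth rates at different frequencies need not be separated by a gap. We split the solution into finitely many frequency bands, each with its own gap. This shows that every growing solution grows regularly in $\ell$, so its quadratic errors remain smaller than the solution itself.
3. For Theorem 4.2 we attach a bistable coordinate to the oscillator above. The growing wave switches this coordinate in a positive fraction of a prefix, and that fraction then switches every later token.

## 6 Closed-Form Examples

These examples concern attention alone, $\dot x_\ell=\mathsf P_{x_\ell}\sum_{j\le\ell}a_{\ell j}Vx_j$, with all tokens on one eigenline of $V$. Variations of the weights then produce radial vectors, which the projection removes. We use

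$$\sup_{\omega}\operatorname{Re}\frac g{a+i\omega}=\frac{|g|+\operatorname{Re}g}{2a}\qquad(a>0,\ g\in\mathbb C).\tag{4}$$

**One cluster.** Let $Vs=\lambda_1s$ with $\lambda_1>0$, and let the other eigenvalues satisfy $\operatorname{Re}\lambda_j<\lambda_1$. Then $A=-\lambda_1I$ and $B=\mathsf P_sV$, so

$$\chi=\max_{j\ge2}\frac{|\lambda_j|+\operatorname{Re}\lambda_j}{2\lambda_1}.$$

A real spectrum always gives $\chi<1$. A complex eigenvalue outside the parabola $|\lambda|+\operatorname{Re}\lambda=2\lambda_1$ gives $\chi>1$.

**Two clusters.** Let $Q=K=I_2$ and $V=\operatorname{diag}(1,\lambda)$ with $0<\lambda<1$. Let the tokens alternate between $e_1$ and $-e_1$. The diagonal entries of the Jacobian are

$$\frac{\lambda-\lceil\ell/2\rceil+\lfloor\ell/2\rfloor e^{-2\beta}}{\lceil\ell/2\rceil+\lfloor\ell/2\rfloor e^{-2\beta}},$$

so the state is a causal sink exactly when $\lambda<1-e^{-2\beta}$. Here $\mathsf A=-\tanh\beta$, and $\mathsf B$ is $\lambda$ times a symmetric stochastic matrix. Thus $\chi=\lambda\coth\beta$. The radius decays polynomially throughout the window $\tanh\beta<\lambda<1-e^{-2\beta}$.

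**Rotary positions.** Let $V=\operatorname{diag}(1,-\lambda)$ with $\lambda>0$, and put all tokens at $e_1$. Without positions, $\chi=0$. Now use the logits $-\beta\langle R_{\ell\vartheta}x_\ell,R_{j\vartheta}x_j\rangle$, where $R$ denotes rotation and $\vartheta/\pi$ is irrational. Then $\mathsf A=-1$, and $\mathsf B$ is a convolution on the circle with eigenvalues $(-1)^{n+1}\lambda I_n(\beta)/I_0(\beta)$, where $I_n$ are the modified Bessel functions. Hence $\chi=\lambda I_1(\beta)/I_0(\beta)$, which can be arbitrarily large.

## 7 Conclusion and Limitations

A spectral gap that is uniform in the context length does not make a causal cluster uniformly stable. The deciding quantity is the index (3). It gives the exact decay exponent of the stability radius and ties masked stability to unmasked stability. When it exceeds one, the length of the input can determine which cluster most tokens join.

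**Limitations.** Depth is continuous and the weights do not depend on it. The class (2) excludes sliding windows and logits that grow with distance or length. At $\chi=1$ we obtain only $r_L=L^{-o(1)}$. For a general sink, $r_L$ is a lower bound on the radius of the basin. We prove that the two have the same decay exponent only for the family in Theorem 4.2, where the two clusters are close together. We have not measured $\chi$ in trained models.

## REFERENCES

Á. R. Abella, J. P. Silvestre, and P. Tabuada. Consensus is all you get: The role of attention in transformers. *ICML*, 2025.

A. Álvarez-López, B. Geshkovski, and D. Ruiz-Balet. Perceptrons and localization of attention's mean-field landscape. arXiv:2601.21366, 2026.

Anonymous. MLP layers refine and expand clusters in causal attention dynamics. Submitted to ICLR 2027, 2026.

M. M. M. Buehlmaier. Spectral margins and memory routing in looped transformers. arXiv:2607.10681, 2026.

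W. A. Coppel. *Dichotomies in Stability Theory*. Springer, 1978.

M. Duerinckx, B. Geshkovski, and S. Rossi. Kinetic theory for Transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213, 2026.

J. A. Fax and R. M. Murray. Information flow and cooperative control of vehicle formations. *IEEE Trans. Automat. Control*, 49, 2004.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.*, 62, 2025.

D. Henry. *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.

N. Karagodin, Y. Polyanskiy, and P. Rigollet. Clustering in causal attention masking. *NeurIPS*, 2024.

G. Leibowitz. Spectra of discrete Cesàro operators. *Tamkang J. Math.*, 3, 1972.

H. Li. Transient reserves, sink dampers, and the failure of eigenvalue reasoning in the attention propagator. arXiv:2607.09279, 2026.

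T. J. Maranzatto, S. Akkoc, and S. Ulukus. The role of feed-forward layers in transformer dynamics. arXiv:2609.36230, 2026.

T. Mudarisov, M. Burtsev, and R. State. Feed-forward steering in transformer residual dynamics. arXiv:2608.02071, 2026.

T. T. Nguyen, D.-T. Pham, H.-S. Do, T. M. Nguyen, and T. N. Vo. Two-clustering regime of token dynamics in causal attention. arXiv:2611.18088, 2026.

L. Paunonen and D. Seifert. Asymptotics for infinite systems of differential equations. arXiv:1511.05374, 2015.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

D. Swaroop and J. K. Hedrick. String stability of interconnected systems. *IEEE Trans. Automat. Control*, 41, 1996.

L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

E. Vesentini. On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.*, 1968.

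H. Walk and L. Zsidó. Convergence of the Robbins–Monro method for linear problems in a Banach space. *J. Math. Anal. Appl.*, 139, 1989.

J. Yi. Attention can hold tokens apart: Stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.

# Appendix

## A Related Works

**Clusters under a causal mask.** Karagodin et al. (2024), Abella et al. (2025) and Nguyen et al. (2026) prove clustering under assumptions on the weights or the initial data. Yi (2026) constructs non-spectral multi-cluster sinks for a few tokens by examining the diagonal Jacobian blocks. Our starting point is the linearization and the interval certificate of Anonymous (2026). The theorems of that paper allow the basin to depend on $L$, and are consistent with ours.

**Feed-forward layers.** Álvarez-López et al. (2026) study stationary measures of unmasked gradient models with a perceptron. Mudarisov et al. (2026) and Maranzatto et al. (2026) give sufficient conditions for confinement or steering when the feed-forward field dominates attention. Theorem 3.1 assumes no such domination and gives matching upper and lower bounds.

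**Amplification along the sequence.** Duerinckx et al. (2026) analyze correlations of causal attention on the circle at bounded depth, through a Volterra–Hardy equation. The instability studied here occurs at depth of order $\log L$. Li (2026) and Buehlmaier (2026) examine non-normal transients in attention propagators and looped models. We know of no earlier determination of the nonlinear stability radius as a function of context length.

**Methods from other fields.** Non-normal amplification is classical (Trefethen & Embree, 2005). Stability uniform in the length of a cascade is known in control as string stability (Swaroop & Hedrick, 1996). Frequency-domain criteria for coupled systems appear in Fax & Murray (2004) and Paunonen & Seifert (2015). Lemma B.1 combines averaging for linear stochastic approximation (Walk & Zsidó, 1989) with the roughness of exponential dichotomies (Coppel, 1978). The passage from linear to nonlinear instability adapts a standard argument (Henry, 1981), with $\log\ell$ in the role of time.

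## B Main Theory

### B.1 Coordinates and terminology

Constants $C$ never depend on $\ell$, $L$ or $t$. We write $|f|_\infty=\sup_{t\ge0}|f(t)|$ and $\|h\|=\sup_\ell|h_\ell(0)|$.

If $g$ is a continuous map from $\Theta$ to a Banach space, then (S2) gives

$$\frac1L\sum_{\ell\le L}g(\tau_\ell^*)\longrightarrow\int g\,d\mu\quad\text{in norm}.\tag{5}$$

Indeed, a partition of unity approximates $g$ uniformly by finite sums of scalar functions times fixed vectors.

Let $\mathcal E=C^1(\Theta;\mathbb C^n)$. Define $\mathsf b(\tau'):\mathbb C^d\to\mathcal E$ and $\mathsf c(\tau):\mathcal E\to\mathbb C^d$ by

$$\mathsf b(\tau')h=D_{x'}k(\cdot,\tau')\mathsf P_{x'}h,\qquad\mathsf c(\tau)\varphi=D_mF(\tau,m(\tau))\varphi(\tau).$$

Both depend continuously on their argument in operator norm. For $\mathsf c$, this uses the $C^1$ norm on $\mathcal E$.

On the hemisphere about $x_\ell^*$, use the coordinate $y_\ell=\mathsf P_{x_\ell^*}x_\ell$, so that $|y_\ell|\le|x_\ell-x_\ell^*|\le2|y_\ell|$. While all $|y_j|\le\frac12$, Taylor's formula turns (2) into

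$$\dot y_\ell=D_\ell y_\ell+\frac1\ell\mathsf c_\ell\sum_{j<\ell}\mathsf b_jy_j+N_\ell,\qquad|N_\ell|\le C\max_{j\le\ell}|y_j|^2 .\tag{6}$$

Here $D_\ell$ is the $\ell$-th diagonal Jacobian block and $\mathsf b_j=\mathsf b(\tau_j^*)$. The operator $\mathsf c_\ell$ is $\mathsf c(\tau_\ell^*)$ with $m$ replaced by the empirical prefix average. The constant is uniform because (2) involves only averages of a fixed smooth kernel.

Applying (5) to $\tau'\mapsto k(\cdot,\tau')\in\mathcal E$ gives

$$D_\ell-A(\tau_\ell^*)\to0,\qquad\mathsf c_\ell-\mathsf c(\tau_\ell^*)\to0.\tag{7}$$

The $D_\ell$ are bounded matrices of fixed size, so (S1) and Schur triangularization give $\|e^{tD_\ell}\|\le Ce^{-2\kappa t}$. Every point of $\operatorname{supp}\mu$ is a subsequential limit of $(\tau_\ell^*)$. By (7), $e^{tA(\tau)}$ obeys the same bound there.

Regard $\mathsf b$ as the map $h\mapsto\int\mathsf b(\tau')h(\tau')\,d\mu$ from $L^2(\mu)$ to $\mathcal E$, and $\mathsf c$ as a map from $\mathcal E$ to $L^2(\mu)$. The latter is compact by the Arzelà–Ascoli theorem. Therefore

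$$G(z)=(z-\mathsf A)^{-1}\mathsf c\,\mathsf b\qquad\text{and}\qquad\widehat{\mathcal K}(z):=\mathsf b\,(z-\mathsf A)^{-1}\mathsf c$$

are compact and have the same nonzero spectrum.

The proofs below use Lemmas B.2 and B.3, which concern the linear system

$$\dot h_\ell=D_\ell h_\ell+\frac1\ell\mathsf c_\ell\sum_{j<\ell}\mathsf b_jh_j+f_\ell .\tag{8}$$

### B.2 Proofs of the main theorems

**Proof of Theorem 3.1.**

*Step 1: confinement implies convergence.* Suppose a prefix stays within $\eta_0$ of $X^*$, and $y_j\to0$ for $j<\ell$. By Duhamel's formula in (6), $e=\limsup_t|y_\ell(t)|$ satisfies $e\le Ce^2$. If $C\eta_0<1$, then $e=0$. Induction on $\ell$ gives convergence.

*Step 2: lower bounds on the radius.* Take $a=0$ if $\chi<1$, and any $a>\gamma$ otherwise. Let $C_a\ge1$ be the constant of Lemma B.2(a), and suppose $|y_\ell(0)|\le r$ for $\ell\le L$.

As long as $|y_\ell|\le2C_ar\ell^a$ for all $\ell\le L$, we have $\ell^{-a}|N_\ell|\le Cr^2L^a$. This is at most $r/2$ when $rL^a$ is below a fixed constant. Lemma B.2(a) then improves the bound to $\frac32C_ar\ell^a$, so it holds for all time. Hence $r_L(\eta)\ge c_a\eta L^{-a}$.

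This proves (i) and the lower bound in (ii). Since $r_L\le\eta$, it also settles the case $\chi=1$.

*Step 3: escape.* Let $\gamma>0$. Apply Lemma B.3 with $b=2\gamma/3$, $b'=3\gamma/4$, and an amplitude $\Delta$ to be chosen. Write $L=L_\varepsilon$ and $\theta_\ell=(\ell/L)^b$.

The difference $e=y-\varepsilon h$ solves (8) with zero initial data and forcing $N_\ell$. As long as $|y_\ell|\le2C_1\Delta\theta_\ell$ for all $\ell\le L$, we have $|N_\ell|\le C\Delta^2\theta_\ell^2$. Since $2b>\gamma$, Lemma B.2(a) gives

$$|e_\ell|\le C_2\Delta^2\theta_\ell^2 ,$$

with $C_2$ independent of $h$, $\Delta$ and $\varepsilon$.

Fix $\Delta$ with $C_2\Delta\le\frac12$ and $2C_1\Delta\le\frac12$. Then $|y_\ell|\le(C_1+\frac12)\Delta\theta_\ell$, so the assumed bound holds for all time. At time $t_\varepsilon$ the mean of $|y_\ell|$ over $\ell\le L$ is at least $\Delta/2$. Choosing $\eta_0<\Delta/2$ proves (iii).

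*Step 4: the upper bound.* Fix $h\notin\mathcal N$ and $0<a<\gamma$. For large $L$, the choice $\varepsilon=L^{-a}$ gives $L_\varepsilon\le L$. By (iii), $r_L(\eta)\le2\|h\|L^{-a}$. Letting $a\uparrow\gamma$ completes (ii). ∎

**Proof of Theorem 3.2.** Vesentini (1968) proved that the logarithm of the spectral radius of a holomorphic operator-valued function is subharmonic. Applied to $e^{G(z)}$, this shows that $\phi(z)=\max\operatorname{Re}\operatorname{spec}G(z)$ is subharmonic near the closed right half-plane. It tends to zero at infinity. The maximum principle gives

$$\phi(z)\le\chi\qquad(\operatorname{Re}z\ge0).\tag{9}$$

Since $z-\mathsf A-\mathsf B=(z-\mathsf A)(I-G(z))$, a spectral point $z$ of $\mathsf A+\mathsf B$ in this half-plane has $\phi(z)\ge1$. This is impossible if $\chi<1$. If $\operatorname{Re}z>0$ and $\chi=1$, then $\phi$ has an interior maximum and is identically $1$, contradicting its decay. This proves (i).

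In the self-adjoint case $-\mathsf A$ is positive and invertible. If $G(i\omega)h=\lambda h$ with $h\ne0$, then

$$\lambda=\frac{\langle h,\mathsf Bh\rangle}{\langle h,-\mathsf Ah\rangle+i\omega\langle h,h\rangle},\qquad\text{so}\qquad\operatorname{Re}\lambda\le\frac{\langle h,\mathsf Bh\rangle_+}{\langle h,-\mathsf Ah\rangle}.$$

Conversely, $G(0)$ is similar to the compact self-adjoint operator $(-\mathsf A)^{-1/2}\mathsf B(-\mathsf A)^{-1/2}$. If the supremum in (ii) is positive, it is therefore attained and is an eigenvalue of $G(0)$. This proves (ii). ∎

**Proof of Corollary 4.1.** By (S1), $A$ is Hurwitz. For $\alpha\ne0$ and $\operatorname{Re}z\ge0$,

$$z\in\operatorname{spec}(A+\alpha B)\iff1/\alpha\in\operatorname{spec}G(z).$$

The nonzero points of the disc are exactly those with $\operatorname{Re}(1/\alpha)\ge1$. The criterion follows from (9), because a positive supremum in (3) is attained.

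At the reference point of Theorem 4.2 of Anonymous (2026), $B=0$, so $\chi=0$. At the reference point of Theorem 4.1 of that paper, its equations (37)–(41) give

$$A=-\tfrac14\operatorname{diag}(\lambda_1-\lambda_2,\lambda_1+\lambda_2,\dots,\lambda_1+\lambda_2),\qquad B=\tfrac12\operatorname{diag}(0,\lambda_3,\dots,\lambda_d).$$

Here $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$, and $\lambda_1+\lambda_2>0$ if $d\ge3$. By (4), $\chi=2(\lambda_3)_+/(\lambda_1+\lambda_2)<1$ for $d\ge3$, and $\chi=0$ for $d=2$.

The index is continuous in $(A,B)$, since eigenvalues are continuous and $G(i\omega)\to0$ locally uniformly in $(A,B)$ as $|\omega|\to\infty$. Theorem 3.1(i) thus applies near both reference points. ∎

**Proof of Theorem 4.2.**

*Step 1: a model in flat coordinates.* Let $Y=(w,u,v)\in\mathbb C\times\mathbb R\times\mathbb R^{d-4}$, with norm $\max(|w|,|u|,|v|)$. A bar denotes the uniform prefix mean. Put

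$$\rho=2(1+\gamma_0),\qquad b=2\gamma_0/3,\qquad b'=3\gamma_0/4 .$$

By (4), the linear system

$$\dot Y_\ell=-Y_\ell+(i\rho\bar w_\ell,0,0)\tag{10}$$

has index $1+\gamma_0$. Let $C_1$ be the constant of Lemma B.3 for (10) and its small perturbations. The $v$ block contributes a zero direct summand to every $\mathcal K_\ell$ in Lemma B.2. Hence this constant and the permitted perturbation size are independent of $d$. Set

$$R=4C_1+2,\qquad t_0=\frac1{2(R+\rho R+1)},$$

and fix $Z\ge10$ with $Z(1-e^{-t_0})>4R$.

Choose smooth functions with the following properties.

- $\psi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$.
- $\zeta:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$.
- $\operatorname{sat}:\mathbb C\to\mathbb C$ is the identity on $|w|\le R$ and is bounded by $2R$.

Define

$$\Psi=1-\psi(|w|)\psi(u)\psi(\bar u),\qquad g(w,u,\bar w,\bar u)=\big(i\rho\,\zeta(\bar u)\operatorname{sat}(\bar w),\ Z\Psi\big).$$

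We consider systems

$$\dot Y_\ell=-Y_\ell+\big(g(w_\ell,u_\ell,\bar w_\ell,\bar u_\ell),0\big)+E_\ell(Y_1,\dots,Y_\ell)\tag{11}$$

whose errors satisfy, when all $|Y_j|\le R_1:=2\rho R+Z+2$,

$$|E_\ell|\le\nu,\qquad|DE_\ell[h]|\le\nu\Big(|h_\ell|+\frac1\ell\sum_{j\le\ell}|h_j|\Big),\qquad|D^2E_\ell[h,h]|\le\nu\max_{j\le\ell}|h_j|^2 .\tag{12}$$

The number $\nu\le\frac13$ will be small, depending only on $\gamma_0$ and $\iota$.

*Step 2: realization by (1).* For a smooth non-polynomial activation, one-hidden-layer networks with biases are dense in $C^2$ on compact sets (Pinkus, 1999, Theorem 4.1). Approximate $g$ in this sense, on a large ball of $\mathbb R^6$, by

$$\tilde g=\sum_{i=1}^{m}\mathbf o_i\,\sigma(\langle\mathbf a_i,\cdot\rangle+\beta_i),$$

and set $d_0=\max(m+1,8)$.

Let $\lambda=\langle s,V^0s\rangle$ and $q_j=\mathsf P_s(V^0)^js$. Identify $\mathcal V=\operatorname{span}(q_2,q_4,q_6)$ isometrically with $\mathbb C\times\mathbb R$, and its orthogonal complement in $s^\perp$ with $\mathbb R^{d-4}$. The vectors

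$$s,\ V^0s,\ q_2,\ V^0q_2,\ q_4,\ V^0q_4,\ q_6,\ V^0q_6$$

are polynomials in $V^0$ of degrees $0,\dots,7$ applied to $s$, so they are independent. Hence there is a linear map $\Lambda:\mathbb R^d\to\mathcal V^2$ with

$$\Lambda s=\Lambda V^0s=0,\qquad\Lambda y=(-y/\lambda,0),\qquad\Lambda V^0y=(0,y)\qquad(y\in\mathcal V).$$

Put $\pi(z)=\langle q_1,z\rangle/|q_1|^2$. For $\delta>0$, define $W_1^0,W_2^0$, padded with zero neurons, by

$$W_2^0\sigma(W_1^0z)=\frac{\sigma(\pi(z))}{\sigma(1)}\,s+\delta\sum_i\mathbf o_i\,\sigma\big(\delta^{-1}\langle\mathbf a_i,\Lambda z\rangle+\beta_i\pi(z)\big).$$

This network has no biases. The nonzero attention residual $q_1$ supplies them.

Use the coordinates $\mathsf P_sx=\delta y+\delta^{3/2}v$, with $y=(w,u)$. For a given token, let $\tilde x,\tilde y,\tilde v$ be its attention-weighted means. Let $z=\mathsf P_xV^0\tilde x$ be its MLP input and $\mathbf n$ its MLP output, and put $\lambda'=\langle x,V^0\tilde x\rangle$. Then, exactly,

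$$\delta^{-1}\Lambda z=(\lambda'y/\lambda,\ \tilde y)+\sqrt\delta\,(\Lambda V^0\tilde v-\lambda'\Lambda v),$$

$$\dot y=\sum_i\mathbf o_i\,\sigma\big(\langle\mathbf a_i,\delta^{-1}\Lambda z\rangle+\beta_i\pi(z)\big)-\langle x,\mathbf n\rangle y,\qquad\dot v=-\langle x,\mathbf n\rangle v .$$

These expressions are smooth in $\sqrt\delta$ down to $\delta=0$. There the weights are uniform, $\lambda'=\lambda$, $\pi(z)=1$ and $x=\mathbf n=s$. The limiting field is thus $-Y_\ell+(\tilde g(y_\ell,\bar y_\ell),0)$.

The field is a smooth function of $Y_\ell$ and of the prefix average of $e^{\beta\langle Qx_\ell,Kx_j\rangle}(1,x_j,Y_j)$. By the chain rule, it converges as $\delta\to0$ in all three senses of (12), uniformly in $\ell$. Fix a small $\delta$. The same argument then shows that (12) persists for all nearby $(V,W_1,W_2)$. For small $\delta$ and nearby $V$, every point with $|Y|\le R_1$ is non-spectral and within $\iota$ of $s$.

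*Step 3: the two sinks.* The implicit function theorem gives a first-token equilibrium at distance $O(\nu)$ from $Y=0$. Call it $s_-$. It is a synchronized equilibrium, because the attention weights sum to one. Translate it to the origin. By carrying out Step 2 with a smaller error on a slightly larger ball, we may assume both (12) and $E_\ell(0)=0$.

Near $(0,Z,0)$ we have $g=(0,Z)$. The contraction principle gives a second synchronized equilibrium $Y^+$ within $\nu$ of that point. Call it $s_+$.

By (12), the matrices $(A,B)$ at $s_-$ are within $O(\nu)$ of those of (10). At $s_+$ they are within $O(\nu)$ of $(-I,0)$. For small $\nu$ this proves (i), and also gives $b'<\gamma<2b$.

The region where all tokens satisfy $|w|\le2\rho R+1$, $-1\le u\le Z+1$ and $|v|\le1$ is forward invariant. Thus (12) holds along all trajectories below.

*Step 4: the wave switches part of a prefix.* Express $h$ in the new coordinates, so that $Y_\ell(0)=\varepsilon h_\ell+O(\varepsilon^2)$. Apply Lemma B.3 with $\Delta=4$, and write $L=L_\varepsilon$ and $\theta_\ell=(\ell/L)^b$. Since $b<\gamma$, we have $\varepsilon=o(\theta_1)$. We claim that

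$$\bar u_{\ell_1}(t_1)>3\qquad\text{for some }\ell_1\le L\text{ and }t_1\ge0.\tag{13}$$

Suppose not, so that $\zeta=1$ for the first $L$ tokens at all times. Consider the maximal time interval on which $|w_\ell|\le R\theta_\ell$ for all $\ell\le L$.

On this interval, $|Y_\ell|\le4RR_1\theta_\ell$. This is immediate if $R\theta_\ell>\frac14$. If $R\theta_\ell\le\frac14$, then as long as $\max_{j\le\ell}|Y_j|\le R\theta_\ell$, these tokens have $\Psi=0$ and $|E_j|\le2\nu R\theta_\ell<R\theta_\ell$. So no $|u_j|$ or $|v_j|$ with $j\le\ell$ can reach $R\theta_\ell$.

The Taylor remainder of (11) is therefore $O(\theta_\ell^2)$. Lemma B.2(a), with $a=2b$, shows that $e=Y-\varepsilon h$ satisfies $|e_\ell|\le C\theta_\ell^2$, with $C$ independent of $\nu$.

The $w$ component of $g$ is linear on this interval. Hence

$$\dot e^w_\ell=-e_\ell^w+i\rho\,\bar e_\ell^w+\big(DE_\ell(0)[e]+E_\ell(Y)-DE_\ell(0)[Y]\big)^w .$$

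By (12) the last term is $O(\nu\theta_\ell^2)$. Lemma B.2(a), now for (10), gives $|e_\ell^w|\le(C\nu+o(1))\theta_\ell^2\le\theta_\ell$ for small $\nu$ and $\varepsilon$. Thus $|w_\ell|\le(R-1)\theta_\ell$, and the interval is all of $[0,\infty)$.

The $u$ and $v$ components of $\varepsilon h_\ell$ are at most $\varepsilon\|h\|+8\nu C_1\le1$. At time $t_\varepsilon$, the mean of $|\varepsilon h_\ell^w|$ is therefore at least $3$, and the mean of $|w_\ell|$ is at least $2$. Since $|w_\ell|\le R$, a fraction at least $1/R$ of the tokens have $|w_\ell(t_\varepsilon)|\ge1$.

Because $|\dot w_\ell|\le R+\rho R+1$, these tokens keep $\Psi=1$ for a further time $t_0$. During that time $\dot u_\ell\ge-(u_\ell+1)+Z$. Every token has $u_\ell+1\ge0$, so

$$\bar u_L(t_\varepsilon+t_0)+1\ge Z(1-e^{-t_0})/R>4 .$$

This contradiction proves (13).

*Step 5: every later token switches.* Call a token *switched* if $u\ge1$ at some time. Since $\Psi=1$ for $u\ge\frac12$, a switched token keeps $u\ge1$ and has $\liminf_tu\ge Z-\nu$. Every token has $\liminf_tu\ge-\nu$.

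By (13) and $u\le Z+1$, a fraction at least $2/Z$ of the first $\ell_1$ tokens are switched. If the same holds for the first $\ell$ tokens, then

$$\liminf_t\bar u_{\ell+1}\ge\frac{2\ell}{\ell+1}-\nu>\frac12 .$$

Token $\ell+1$ then has $\Psi=1$ for all large times and switches, so the fraction does not decrease. By induction, all tokens after $\ell_1$ switch.

*Step 6: the late tokens approach $s_+$.* For $\ell\ge2L$, at least half of the prefix is switched. Hence $\liminf_t\bar u_\ell>4$, and eventually $\dot Y_\ell=-Y_\ell+(0,Z,0)+E_\ell$.

Put $\epsilon_\ell=\limsup_t|Y_\ell(t)-Y^+|$ and $\Sigma_\ell=\sum_{j\le\ell}\epsilon_j$. Subtracting the equilibrium equation for $Y^+$ and using (12) gives $\epsilon_\ell\le\nu(\epsilon_\ell+\Sigma_\ell/\ell)$. Thus $\epsilon_\ell\le\Sigma_\ell/(2\ell)$, and

$$\Sigma_\ell\le\Sigma_{2L}\prod_{2L<j\le\ell}\Big(1-\frac1{2j}\Big)^{-1}\le C\sqrt{L\ell}.$$

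This is the second assertion of (ii), with $L^+_\varepsilon=2L$. The first follows from Theorem 3.1 on taking $L_\varepsilon^-$ to be the largest $\ell$ with $r_\ell(\eta_0)>2\varepsilon\|h\|$, where $\|h\|$ is measured on the sphere.

Finally, a token whose position is a large fixed multiple of $L_\varepsilon^+$ cannot converge to $s_-$. This bounds the basin radius from above, and Theorem 3.1 bounds it from below. ∎

### B.3 Technical Lemmas

**Lemma B.1 (Averaged recursions).** *Let $\mathcal K_\ell$ be uniformly bounded operators on a complex Banach space, with $L^{-1}\sum_{\ell\le L}\mathcal K_\ell\to\mathcal K$ in norm. Suppose $\operatorname{spec}\mathcal K$ misses the line $\operatorname{Re}\lambda=c$, where $c>0$. Consider*

$$S_\ell=(I+\mathcal K_\ell/\ell)S_{\ell-1}+g_\ell .$$

(i) *If $S_0=0$ and $\|g_\ell\|\le\Gamma\ell^{c-1}$, then*

$$\ell^{-c}\|S_\ell\|\le C\Gamma+CL^{-c}\max_{j\le L}\|S_j\|\qquad(\ell\le L).$$

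*The last term is absent if the whole spectrum lies to the left of the line. The constant remains valid under sufficiently small changes of the $\mathcal K_\ell$, uniform in $\ell$.*

(ii) *Let $\mathcal K\varphi=\lambda\varphi$ with $\varphi\ne0$ and $\operatorname{Re}\lambda>c$. There is $\delta>0$ such that, for every large power of two $N$, no solution with $\|S_N/N-\varphi\|\le\delta$ and $g_\ell=0$ for $\ell>N$ is $O(\ell^c)$.*

*Proof.* Let $\Pi_n$ be the ordered product of $I+\mathcal K_\ell/\ell$ over $2^n<\ell\le2^{n+1}$. Divide this range into $p$ blocks with endpoints $\lfloor2^{n+i/p}\rfloor$. On each block, summation by parts gives $\sum\mathcal K_\ell/\ell\to p^{-1}(\log2)\mathcal K$. For large $n$, the product over the block differs from $I+\sum\mathcal K_\ell/\ell$ by $O(p^{-2})$. Letting $n\to\infty$ and then $p\to\infty$ shows that $\Pi_n\to2^{\mathcal K}$.

Put $v_n=2^{-cn}S_{2^n}$ and $T=2^{\mathcal K-c}$. Then

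$$v_{n+1}=Tv_n+f_n,\qquad\|f_n\|\le\epsilon_n\|v_n\|+C\Gamma,\qquad\epsilon_n\to0 .$$

The spectrum of $T$ misses the unit circle. Let $P_-$ and $P_+$ be the spectral projections for its inside and outside. The norms $\|T^jP_-\|$ and $\|T^{-j}P_+\|$ decay geometrically. For $n_0\le n\le n_1$,

$$v_n=T^{n-n_0}P_-v_{n_0}+T^{n-n_1}P_+v_{n_1}+\sum_{n_0\le j<n}T^{n-1-j}P_-f_j-\sum_{n\le j<n_1}T^{n-1-j}P_+f_j .\tag{14}$$

Choose $n_0$ so large that the terms involving $\epsilon_j$ can be absorbed. This gives

$$\max_{n_0\le n\le n_1}\|v_n\|\le C\big(\|v_{n_0}\|+\|P_+v_{n_1}\|+\Gamma\big).$$

Take $n_1=\lfloor\log_2L\rfloor$. The recursion bounds $S_\ell$ by $C\Gamma$ for $\ell\le2^{n_0}$. Partial products within a dyadic block are bounded, which handles the remaining indices. If the spectrum lies to the left of the line, then $P_+=0$. A uniformly small change of the $\mathcal K_\ell$ adds a small constant to $\epsilon_n$, which can still be absorbed. This proves (i).

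For (ii), let $N=2^{n_0}$ and suppose $(v_n)$ is bounded. Let $n_1\to\infty$ in (14), with $\Gamma=0$. We obtain first $\sup_{n\ge n_0}\|v_n\|\le C\|v_{n_0}\|$, and then

$$\|P_+v_{n_0}\|\le C\Big(\sup_{j\ge n_0}\epsilon_j\Big)\|v_{n_0}\| .$$

Since $P_+\varphi=\varphi$, this is impossible for small $\delta$ and large $n_0$. ∎

For a solution of (8) with $f=0$, set

$$M_h(L)=\max_{\ell\le L}\ \sup_{t\ge0}\ \frac1\ell\sum_{j\le\ell}|h_j(t)| .$$

By Duhamel's formula, $n_\ell=\sup_te^{\kappa t}|h_\ell(t)|$ satisfies $n_\ell\le C\|h\|+C\ell^{-1}\sum_{j<\ell}n_j$. The discrete Gronwall inequality gives

$$|h_\ell(t)|\le C\ell^Ce^{-\kappa t}\|h\| .\tag{15}$$

**Lemma B.2 (Linear estimates).** *Solutions of (8) satisfy the following.*

(a) *If $a\ge0$ and $a>\chi-1$, then*

$$\max_{\ell\le L}\ell^{-a}|h_\ell|_\infty\le C_a\max_{\ell\le L}\ell^{-a}\big(|h_\ell(0)|+|f_\ell|_\infty\big).$$

*The same holds on every time interval $[0,T]$.*

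(b) *If $f=0$ and $0<b<b'$, then*

$$|h_\ell|_\infty\le C(\ell/L)^bM_h(L)+C\ell^{b'}\|h\|\qquad(\ell\le L).$$

(c) *If $f=0$ and $0<a<\chi-1$, there is a real initial datum, supported on one token, for which $M_h(L)\ne O(L^a)$.*

*The constants in (a) and (b) remain valid under sufficiently small changes of $D_\ell$ and $\mathsf c_\ell$, uniform in $\ell$.*

For a synchronized sink, the proof also applies with $\mathcal E=\mathbb C^{d-1}$, $\mathsf b_\ell=I$, $\mathsf c_\ell=B$ and $D_\ell=A+B/\ell$, in any linear coordinates. This is the form used for Theorem 4.2.

*Proof.* **Reduction to a recursion.** Extend all functions by zero to $t<0$, and let

$$S_\ell=\sum_{j\le\ell}\mathsf b_jh_j\in\mathcal B:=L^\infty(\mathbb R;\mathcal E).$$

Duhamel's formula gives

$$|h_\ell|_\infty\le C\big(\|S_{\ell-1}\|/\ell+|h_\ell(0)|+|f_\ell|_\infty\big).\tag{16}$$

It also gives the recursion of Lemma B.1, where $\|g_\ell\|\le C(|h_\ell(0)|+|f_\ell|_\infty)$ and $\mathcal K_\ell$ is convolution with $\mathbf 1_{t\ge0}\,\mathsf b_\ell e^{tD_\ell}\mathsf c_\ell$.

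By (5) and (7), the Cesàro means of these kernels converge in operator norm for each $t$, with limit

$$\mathbf 1_{t\ge0}\int\mathsf b(\tau)e^{tA(\tau)}\mathsf c(\tau)\,d\mu(\tau).$$

They are dominated by $Ce^{-2\kappa t}$, so they converge in $L^1$. Hence the Cesàro means of the $\mathcal K_\ell$ converge in norm to the convolution operator $\mathcal K$ with symbol $\widehat{\mathcal K}(i\omega)$.

Small changes of $D_\ell$ and $\mathsf c_\ell$ change the kernels by a small amount in $L^1$. The assertion about constants will therefore follow from Lemma B.1(i).

**Spectrum on a frequency band.** Let $\psi$ be a smooth function on $\mathbb R$ that is constant outside a compact set, and let $\psi(D)$ be its Fourier multiplier. The space $\mathcal B_\psi=\{S\in\mathcal B:\psi(D)S=S\}$ is closed and invariant under all these convolution operators.

Suppose $\lambda\ne0$ lies outside $\operatorname{spec}\widehat{\mathcal K}(i\omega)$ for every $\omega\in\operatorname{supp}\psi$. Write

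$$\psi\,(\lambda-\widehat{\mathcal K})^{-1}=\psi\lambda^{-1}+\psi\lambda^{-2}\widehat{\mathcal K}+\psi\lambda^{-2}\widehat{\mathcal K}^2(\lambda-\widehat{\mathcal K})^{-1}.$$

The last term and its first two derivatives are $O((1+\omega^2)^{-1})$, so it is the Fourier transform of an integrable kernel. The whole expression is thus the symbol of a bounded operator, and that operator inverts $\lambda-\mathcal K$ on $\mathcal B_\psi$.

**Part (a).** Take $\psi=1$ and $c=a+1$. Then $\operatorname{spec}\mathcal K\subset\{\operatorname{Re}\lambda<c\}$. Set the data to zero beyond position $L$ and time $T$. Lemma B.1(i) and (16) give the claim.

**Part (b).** For each $\omega$, compactness of $\widehat{\mathcal K}(i\omega)$ provides $c\in(1+b,1+b')$ such that the line $\operatorname{Re}\lambda=c$ misses its spectrum. The same $c$ works near $\omega$, and every such $c$ works for large $|\omega|$.

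Choose a finite smooth partition of unity $1=\sum_i\phi_i$ subordinate to these sets, with corresponding numbers $c_i$. Choose cutoffs $\psi_i$ supported in the same sets, with $\psi_i\phi_i=\phi_i$. All these functions can be taken constant outside a compact set.

The sequence $\phi_i(D)S_\ell$ lies in $\mathcal B_{\psi_i}$ and obeys the same recursion, with forcing $O(\|h\|)$. On that space, $\operatorname{spec}\mathcal K$ misses the line $\operatorname{Re}\lambda=c_i$. Lemma B.1(i) gives

$$\|\phi_i(D)S_\ell\|\le C\ell^{c_i}\|h\|+C(\ell/L)^{c_i}LM_h(L).$$

Sum over $i$, divide by $\ell$, and apply (16).

**Part (c).** Choose $\omega$ and an eigenpair $\widehat{\mathcal K}(i\omega)\varphi=\lambda\varphi$ with $\operatorname{Re}\lambda>1+a$. Choose $c\in(1+a,\operatorname{Re}\lambda)$ whose line misses $\operatorname{spec}\widehat{\mathcal K}(i\omega)$. Hats now denote Laplace transforms at $i\omega$, which exist by (15).

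Since $i\omega-J_N$ is invertible, there are complex initial data, supported on the first $N$ tokens, such that

$$\hat h_\ell=\lambda^{-1}(i\omega-D_\ell)^{-1}\mathsf c_\ell\varphi\qquad(\ell\le N).$$

Then $\widehat S_N/N=\lambda^{-1}N^{-1}\sum_{\ell\le N}\widehat{\mathcal K}_\ell\varphi\to\varphi$. For $\ell>N$ we have $\widehat S_\ell=(I+\widehat{\mathcal K}_\ell/\ell)\widehat S_{\ell-1}$. For a large power of two $N$, Lemma B.1(ii) on $\mathcal E$ shows that $\widehat S_\ell\ne O(\ell^c)$.

Split the Laplace integral at a large multiple of $\log\ell$ and use (15). This gives

$$\|\widehat S_\ell\|\le C\ell\big(M_h(\ell)\log\ell+\|h\|\big).$$

Hence $M_h(\ell)\ne O(\ell^a)$. The datum is a finite complex combination of real one-token data, and $M_h(\ell)$ is a seminorm in $h$. At least one of these data has the same property. ∎

**Lemma B.3 (Shape of a typical wave).** *Let $\gamma=\chi-1>0$ and fix $0<b<b'<\gamma$. The set*

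$$\mathcal N=\{h:\ M_h(L)=O(L^a)\text{ for some }a<\gamma\}$$

*is a negligible linear subspace. There is $C_1\ge1$, depending only on the constant in Lemma B.2(b), with the following property. For $h\notin\mathcal N$, $\Delta>0$ and all small $\varepsilon$, there are $L=L_\varepsilon=\varepsilon^{-1/\gamma+o(1)}$ and $t_\varepsilon\asymp\log L$ such that*

$$\varepsilon|h_\ell|_\infty\le C_1\Delta(\ell/L)^b\quad(\ell\le L),\qquad\frac1L\sum_{\ell\le L}\varepsilon|h_\ell(t_\varepsilon)|\ge\Delta .$$

*Proof.* The set $\mathcal N$ is the increasing union of the Borel linear subspaces $\mathcal N_a=\{h:M_h(L)=O(L^a)\}$ over rational $a\in(0,\gamma)$. By Lemma B.2(c), $\mathcal N_a$ omits a vector supported at some position $j$. Given all other entries, the values of $h_j$ for which $h\in\mathcal N_a$ form a proper affine subspace or the empty set. Hence $\mathcal N_a$ has probability zero, and so does $\mathcal N$.

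Let $h\notin\mathcal N$. For any $0<a<a'<\gamma$, Lemma B.2(b) implies

$$M_h(\ell)\le C(\ell/L)^aM_h(L)+C\ell^{a'}\|h\|\qquad(\ell\le L).$$

Some $\ell$ satisfies $M_h(\ell)>2C\ell^{a'}\|h\|$. Fixing it gives $M_h(L)\ge cL^a$ for all large $L$, with $c>0$. Together with Lemma B.2(a), this proves $M_h(L)=L^{\gamma+o(1)}$.

Let $L$ be the first index with $\varepsilon M_h(L)\ge\Delta$. Then $L=\varepsilon^{-1/\gamma+o(1)}$. By minimality, the maximum defining $M_h(L)$ occurs at the prefix $L$, and by (15) it occurs at a finite time $t_\varepsilon$. This gives the second inequality.

By (16),

$$M_h(L)\le M_h(L-1)+C\big(M_h(L-1)+\|h\|\big)/L ,$$

so $\varepsilon M_h(L)\le2\Delta$ for small $\varepsilon$. Since $\varepsilon L^{b'}\to0$, Lemma B.2(b) gives the first inequality.

Finally, (15) gives $t_\varepsilon\le C\log L$. The generator of (8) is bounded in the maximum norm, so $\Delta\le\varepsilon e^{Ct_\varepsilon}\|h\|$. Hence $t_\varepsilon\ge c\log L$. ∎
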